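# MIXED DERIVATIVES FOR THE α-SUBDIFFERENTIAL: A COUNTEREXAMPLE AND CASES OF EXISTENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main assertion of Proudnikov's paper *Generalized matrices for Lipschitz functions* is that the support function of $D_\alpha f(\cdot)$ has second mixed derivatives almost everywhere, for every Lipschitz function $f$ on $\mathbb R^n$. It is shown that this is false for each $n\ge2$ when the curves defining $D_\alpha f$ obey a common derivative bound $c>0$. Short proofs of the assertion are given in three cases: the bound may depend on the curve, or $n=1$, or $f$ has a locally Lipschitz Hessian. For a common bound $c>1$ and any Lipschitz $f$, the support point is shown to satisfy almost everywhere a pointwise Hölder condition with the best possible exponent $1/2$.

*Keywords and phrases:* Lipschitz functions, α-subdifferential, support function, mixed derivatives, lacunary series.

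## 1. The α-Subdifferential and Its Support Function

In [9], [10], Proudnikov studies averages along curves of the gradient of a Lipschitz function $f:\mathbb R^n\to\mathbb R$. Fix $\alpha,c>0$. Let $\eta(x)$ consist of the $C^1$ curves $r:[0,\alpha]\to\mathbb R^n$ such that
$$r(0)=x,\qquad g:=r'(0)\text{ is a unit vector},\qquad \|r'(\tau)-g\|\le c,$$
and $f$ is differentiable at $r(\tau)$ for almost every (a.e.) $\tau$. The α-subdifferential $D_\alpha f(x)$ is the closed convex hull of the averages of $\nabla f$ along these curves. Its support function is
$$p(x,q)=\sup_{r\in\eta(x)}\frac1\alpha\int_0^\alpha\langle\nabla f(r(\tau)),q\rangle\,d\tau .$$
(The sign $\nabla$ is missing from the first display of [10]; compare formula (6) there.)

Where it exists, $v(x,q)=\nabla_qp(x,q)$ is the support point of $D_\alpha f(x)$ in the direction $q$. As in [10, (8)], the matrix $p''_{xq}$ is the derivative of $v$ in $x$. We take it relative to the set where $v(\cdot,q)$ is defined. The main assertion of [10], stated in its abstract and as its Theorem 2.1, is the following.

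**(A)** *For every Lipschitz $f$, the matrix $p''_{xq}$ exists a.e. in $\mathbb R^n\times\mathbb R^n$.*

The wording of [10] could allow $c$ to depend on the curve. Then (A) has a very short proof, because $D_\alpha f(x)$ does not depend on $x$ (Theorem 4.1(a)). However, Proudnikov's fuller definition [11, Definition 2.1] specifies one $c$ for all curves, and we use a common $c$ unless stated otherwise. With this meaning we cannot prove (A) at full strength, because it is false.

**Theorem 1.1.** *Let $n\ge2$ and $\alpha,c>0$. There are a Lipschitz function $f$ and a set of pairs $(x,q)$ of positive measure at which the mixed derivatives of $p$ exist in neither order. At these pairs $v(x,q)$ exists, and*
$$\limsup_{x'\to x}\frac{\|v(x',q)-v(x,q)\|}{\|x'-x\|^\beta}=\infty\qquad\text{for every }\beta>1/2. \tag{1}$$

In [10], assertion (A) is referred to [8] and is said to hold for all Lipschitz set-valued mappings. Polovinkin [7] disproved that general statement with a convex-valued Lipschitz mapping whose support function has mixed derivatives nowhere. This is the closest earlier work. The existence of such a mapping does not decide (A), since it need not have the form $D_\alpha f$. The step taken here, which we have not found in the literature, is to realize a mapping of this kind as $D_\alpha f$ on a set of positive measure.

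Several ingredients are known. Lemma 2.1 goes back to Hardy [3], and its proof is the Fourier argument presented by Johnsen [4]. Bumps in the gaps of a Cantor set of positive measure are used against mixed derivatives in [6]. Lipschitz functions with prescribed Clarke subdifferentials are constructed in [1]. Square-root behaviour of support points is a familiar phenomenon; see [2, Example 5.1].

Section 2 proves Theorem 1.1 except when $n=2$ and $c<1$, and so already refutes (A). Section 3 treats the remaining case. Section 4 contains the positive results. No result of [8]–[11] is used.

## 2. A Counterexample for $D_\alpha f(\cdot)$

All curves in $\eta(x)$ have speed at most $s=1+c$. Put $R=3+2s\alpha$ and
$$H(t,\varphi)=R+\sum_{k\ge1}k^{-2}4^{-k}\cos(4^kt+2^k\varphi).$$
The derivatives $H_t,H_\varphi,H_{\varphi\varphi}$ are continuous, with $|H-R|,|H_\varphi|<1$ and $|H_t|,|H_{\varphi\varphi}|<2$. For $q\in\mathbb R^n$ define
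$$h(t,q)=\rho H(t,\varphi),\qquad\text{where }(q_1,q_2)=\rho(\cos\varphi,\sin\varphi).$$
Since $H+H_{\varphi\varphi}>0$, the function $h(t,\cdot)$ is convex. It is the support function of a compact convex set $G(t)$ in the plane of $e_1,e_2$, and
$$(2+2s\alpha)\rho\le h(t,q)\le(R+1)\rho,\qquad |h(t,q)-h(t',q)|\le2\rho|t-t'|. \tag{2}$$

**Lemma 2.1.** *Let $W(t)=\sum b_k\sin(\lambda_kt+\varphi_k)$, where $\sum|b_k|<\infty$ and $\lambda_{k+1}\ge2\lambda_k>0$. If $W(t)-W(t_0)=O(|t-t_0|^\beta)$ at one point $t_0$, with $\beta>0$, then $b_k=O(\lambda_k^{-\beta})$.*

**Proof.** As $W$ is bounded, $|W(t)-W(t_0)|\le M|t-t_0|^\beta$ for all $t$ and some $M$. Take a Schwartz function $\psi$ such that $\hat\psi(\xi)=\int e^{-i\xi u}\psi(u)\,du$ is supported in $(1/2,2)$ and $\hat\psi(1)=1$. Termwise integration gives
$$\frac{|b_k|}2=\left|\int\big(W(t_0+u/\lambda_k)-W(t_0)\big)\psi(u)\,du\right|\le M\lambda_k^{-\beta}\int|u|^\beta|\psi(u)|\,du.\qquad\square$$

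Thus $H_\varphi(\cdot,\varphi)$ satisfies at no point a Hölder condition of order greater than $1/2$, and $H_t(t,\cdot)$ satisfies at no point a Lipschitz condition.

Let $U\subset\mathbb R$ be open and dense, of measure $|U|<1$, with components $I_j$. Put
$$C=\mathbb R\setminus U,\qquad\theta(\xi)=\int_0^\xi\mathbf 1_C,\qquad E=\{\xi:\theta'(\xi)=1\}.$$
Then $E$ is a subset of full measure in $C$, and $\theta$ has a constant value $t_j$ on $I_j$. Points of $E$ are not isolated in $C$, so each of their neighborhoods contains a whole interval $I_j$. The Lipschitz function $\theta$ maps $\mathbb R$ onto $\mathbb R$, and maps $U$ and $C\setminus E$ to null sets. Hence $\theta(E)$ is dense.

**Lemma 2.2.** *Let $Q$ be a nonempty open cone on which $\rho>0$. Suppose that*
$$p(x,q)=h(\theta(x_1),q)\qquad\text{for }x_1\in E,\ q\in Q. \tag{3}$$
*Then the conclusions of Theorem 1.1 hold at all these pairs $(x,q)$.*

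**Proof.** By (3), $v(x,q)$ exists and has angular component $H_\varphi(\theta(x_1),\varphi)$. Put $t_0=\theta(x_1)$. Since $\theta$ is monotone and $\theta'(x_1)=1$, we have $|\xi-x_1|\le2|\theta(\xi)-t_0|$ whenever $\theta(\xi)$ is near $t_0$. If (1) failed for some $\beta>1/2$, we would get
$$|H_\varphi(t,\varphi)-H_\varphi(t_0,\varphi)|\le M|t-t_0|^\beta$$
for $t\in\theta(E)$ near $t_0$. By continuity this would hold for all $t$ near $t_0$, contrary to Lemma 2.1.

For the other order, take difference quotients along $E$. They show that $\partial p/\partial x_1(x,\cdot)$ equals $\rho H_t(t_0,\varphi)$ wherever it exists in $Q$. This continuous function of $q$ satisfies a Lipschitz condition at no point of $Q$. So it is not differentiable at $q$, even relative to a set dense near $q$. $\square$

We now dig small pits over each $I_j$ whose slopes fill the boundary of $G(t_j)$. A curve can reach a nearby pit almost at once. To reach a pit with better slopes it must cross $C$, where the gradient is zero, and it loses more than it gains.

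**Theorem 2.1.** *Let $n\ge3$, or let $n=2$ and $c\ge1$. There is a Lipschitz function $f$ such that $D_\alpha f(x)=G(\theta(x_1))$ whenever $x_1\in E$.*

**Proof.** Write $I_j=(m_j-d_j,m_j+d_j)$ and $z_{jk}=m_je_1+2kd_je_2$ for $k\in\mathbb Z$. Define
$$f(y)=\min\Big\{0,\ \inf_{j,k}\big[h(t_j,y-z_{jk})-d_j\big]\Big\}.$$
This function is $(R+1)$-Lipschitz and depends only on $(y_1,y_2)$. The term with index $(j,k)$ is negative only over the open disc with center $z_{jk}$ and radius $d_j$. This disc lies in $I_j\times\mathbb R$, and the discs are pairwise disjoint.

Fix $x$ with $x_1\in E$, fix $q$, and put $h_0=h(\theta(x_1),q)$. We must show that $p(x,q)=h_0$. Both sides vanish if $\rho=0$, so let $\rho>0$.

*Upper bound.* Let $f$ be differentiable at $y$. If $f(y)=0$, then $y$ is a maximum point and $\nabla f(y)=0$. Otherwise $f$ coincides near $y$ with one of the terms above, so $y_1\in I_j$ and $\nabla f(y)\in G(t_j)$. In both cases
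$$\langle\nabla f(y),q\rangle\le\mathbf 1_U(y_1)\,h(\theta(y_1),q).$$
Let $r\in\eta(x)$, and let $T$ be the measure of the set of times at which $r_1\in C$. The part of $C$ between $x_1$ and $r_1(\tau)$ lies in the image of this set, so $|\theta(r_1(\tau))-\theta(x_1)|\le sT$. By (2),
$$\int_0^\alpha\langle\nabla f(r),q\rangle\,d\tau\le(\alpha-T)(h_0+2s\rho T)\le\alpha h_0-T(h_0-2s\alpha\rho)\le\alpha h_0. \tag{4}$$

*Lower bound.* For small $\varepsilon>0$, the function $f$ is $C^1$ near $z_{jk}+\varepsilon q$, and its gradient at that point is $\nabla_qh(t_j,q)$. The discs accumulate at $(x_1,x_2)$. Hence there are points $y\to x$, $y\neq x$, in the plane $x+\operatorname{span}(e_1,e_2)$ with
$$\langle\nabla f(y),q\rangle\to h_0.$$
By Rademacher's theorem and polar coordinates in this plane, we can move each $y$ slightly so that $f$ is also differentiable a.e. on the segment $[x,y]$.

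Put $\kappa=\min(c,1)$ and $\delta=2\|y-x\|/\kappa$. Define $r$ by $r(0)=x$ and
$$r'(\tau)=\kappa\,(1-\tau/\delta)_+\frac{y-x}{\|y-x\|}+\sqrt{1-\kappa^2}\,e_3,$$
where the last term is absent for $c\ge1$. Then $r\in\eta(x)$, and $\nabla f(r(\tau))=\nabla f(y)$ for $\tau\ge\delta$. Letting $y\to x$ gives $p(x,q)\ge h_0$. $\square$

**Remark 2.1.** The definition in [11] also asks that the remainder $r(\tau)-x-\tau g$ be $o(\tau)$ uniformly in $r$. For $n\ge3$, Theorem 2.1 survives any such restriction $\|r(\tau)-x-\tau g\|\le\tau\omega(\tau)$, with $\omega$ positive and nondecreasing on $(0,\alpha]$.

Indeed, the upper bound is unaffected. Also $f$ is differentiable at $x$, since $|f(y)|\le(R+1)\operatorname{dist}(y_1,C)=o(\|y-x\|)$. For the lower bound use $r(\tau)=x+\tau e_3+\sigma(\tau)(y-x)$, where $\sigma$ is smooth, equals $0$ on $[0,\delta]$ and $1$ on $[2\delta,\alpha]$, and has positive derivative in between. Let first $y\to x$ and then $\delta\to0$.

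## 3. The Planar Case with $c<1$

Here a curve cannot rest in a pit. Instead we let it travel over a sawtooth with varying speed. Let $\Gamma$ be the arc of unit vectors with $q_2\ge|q_1|$. For $q\in\Gamma$, the point $\nabla_qh(t,q)\in G(t)$ has second coordinate $H\sin\varphi+H_\varphi\cos\varphi>0$.

**Theorem 3.1.** *Let $n=2$ and $0<c<1$. There is a Lipschitz function $f$ such that $p(x,q)=h(\theta(x_1),q)$ for $x_1\in E$ and $q\in\Gamma$.*

**Proof.** The letter $M$ denotes constants depending only on $\alpha$ and $c$. The number $\gamma\in(0,1/4)$ is chosen small in terms of these constants. Let $J_j$ be the open interval concentric with $I_j$ of length $\gamma|I_j|$, and let $J=\bigcup J_j$. If an interval $\Delta$ has an endpoint in $C$, then, by considering each $I_j$ separately,
$$|J\cap\Delta|\le2\gamma|\Delta|,\qquad\text{and hence}\qquad|J\cap\Delta|\le4\gamma|\Delta\setminus J|. \tag{5}$$

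Choose functions $a$ and $b\ge0$ vanishing outside $J$ as follows. On $J_j$, the pair $(a,b)$ is a compactly supported $C^1$ path in $(1-|I_j|)G(t_j)$ which passes through $(1-|I_j|)\nabla_qh(t_j,q)$ for every $q\in\Gamma$. It is obtained by multiplying a parametrization of this arc by a cutoff. Set
$$w(y)=c^{-1}b(y_1)\operatorname{dist}(y_2,\delta_j\mathbb Z)\quad(y_1\in J_j),\qquad w(y)=0\quad(y_1\notin J),$$
$$f(y)=\int_0^{y_1}a+w(y).$$
Here $0<\delta_j<|I_j|$ is so small that $|\partial_1w|\le\gamma|I_j|$ over $J_j$.

The function $f$ is $M$-Lipschitz. If $y'_1\in C$ and $\Delta$ joins $y_1'$ to $y_1$, then
$$0\le w(y)\le|J\cap\Delta|,\qquad|f(y)-f(y')|\le M|J\cap\Delta|. \tag{6}$$
Also $f$ is locally constant over $U\setminus J$. It follows that $\|\nabla f(y)\|\le M\gamma$ wherever the gradient exists and $y_1\notin J$, and that $f$ is differentiable wherever $y_1\in E$.

Fix $x$ with $x_1\in E$, fix $q\in\Gamma$, and put $h_0=h(\theta(x_1),q)$.

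*Upper bound.* Let $r\in\eta(x)$, $A=\{\tau:r_1(\tau)\in J\}$ and $T=\alpha-|A|$.

(a) Suppose that $|g_1|>(1+c)/2$. Then $|r_1'|\ge(1-c)/2$, so $|A|\le M\gamma$. The integral of $\langle\nabla f(r),q\rangle$ is at most $M\gamma\le\alpha h_0$.

(b) Otherwise $|g_2|^{-1}\le M$. The Cauchy–Schwarz inequality gives $|g_2||r_2'-g_2|-g_1(r_1'-g_1)\le c$. Since $c-g_1^2\le cg_2^2$, we obtain
$$|1-r_2'/g_2|\le c+g_1r_1'/g_2^2. \tag{7}$$
At a.e. time when $r_1\in J_j$, the chain rule gives
$$\langle\nabla f(r),q\rangle=aq_1+q_2\Big(1-\frac{r_2'}{g_2}\Big)\partial_2w+\Big(q_1-\frac{q_2r_1'}{g_2}\Big)\partial_1w+\frac{q_2}{g_2}(w\circ r)'.$$
The term containing $\partial_1w$ is at most $M\gamma|I_j|\le|I_j|$. Moreover $|\partial_2w|\le b/c$ and $aq_1+bq_2\le h(t_j,q)-|I_j|$. Thus, by (7), a.e. on $A$,
$$\langle\nabla f(r),q\rangle\le h(\theta(r_1),q)+\frac{q_2g_1}{cg_2^2}\,b(r_1)r_1'+\frac{q_2}{g_2}(w\circ r)'.$$

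The first term on the right is at most $h_0+2sT$, as in (4). The functions $b(r_1)r_1'$ and $(w\circ r)'$ vanish a.e. outside $A$. Their integrals over $A$ are therefore $\int_{x_1}^{r_1(\alpha)}b$ and $w(r(\alpha))$. Let $\Delta$ join $x_1$ to $r_1(\alpha)$. Since $|\Delta\setminus J|\le sT$, estimates (5) and (6) bound both integrals in absolute value by $M\gamma T$. The times outside $A$ also contribute at most $M\gamma T$. Hence
$$\int_0^\alpha\langle\nabla f(r),q\rangle\,d\tau\le(\alpha-T)(h_0+2sT)+M\gamma T\le\alpha h_0-T(2-M\gamma)\le\alpha h_0 .$$

*Lower bound.* Take intervals $I_j$ shrinking to $x_1$, and points $\xi_j\in J_j$ with $(a,b)(\xi_j)=(1-|I_j|)\nabla_qh(t_j,q)$. Let $g=e_2$. Move from $x$ to the line $y_1=\xi_j$ in time $O(|\xi_j-x_1|)$, keeping $r_2'=1$ and $0<|r_1'|\le c$, except that $r_1'=0$ at both ends. Then ascend this line, at speed $1-c$ where $\partial_2w>0$ and at speed $1+c$ where $\partial_2w<0$.

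These two speeds occupy the fractions $(1+c)/2$ and $(1-c)/2$ of each time period. So the time average of $\partial_2f$ over a period is $b(\xi_j)$, while $\partial_1f=a(\xi_j)+O(|I_j|)$. Smoothing the changes of speed alters the averages arbitrarily little.

The smoothed curve belongs to $\eta(x)$, because $f$ is differentiable whenever $y_1\in E\cup U$ and $y_2$ avoids a fixed countable set. As $I_j$ shrinks to $x_1$, the average gradient tends to $\nabla_qh(\theta(x_1),q)$. Therefore $p(x,q)\ge h_0$. $\square$

Theorems 2.1 and 3.1, homogeneity in $q$, and Lemma 2.2 prove Theorem 1.1.

## 4. Cases of Existence and a Hölder Estimate

We use two standard facts.

First, let $r$ be a $C^1$ curve. For a.e. $z\in\mathbb R^n$, the function $f$ is differentiable at
$$r(\tau)+\tau^2(\delta-\tau)_+^2z \tag{8}$$
for a.e. $\tau\in(0,\delta)$. This follows from the theorems of Rademacher and Fubini.

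The second fact is Alexandrov's theorem, in the form that follows from Mignot's theorem on monotone operators [5]. If $u$ is convex on an open convex set, then for a.e. $z$ the gradient $\nabla u(z)$ exists and there is a matrix $B$ with
$$\sup_{\zeta\in\partial u(z')}\|\zeta-\nabla u(z)-B(z'-z)\|=o(\|z'-z\|). \tag{9}$$

**Theorem 4.1.** *Let $f$ be Lipschitz with constant $L$. The matrix $p''_{xq}$ exists a.e. in each of the following cases:*

*(a) the constant $c$ is allowed to depend on the curve;*

*(b) $n=1$;*

*(c) $\nabla^2f$ exists and is locally Lipschitz.*

**Proof.** (a) Let $K$ be the closed convex hull of all gradients of $f$. Clearly $D_\alpha f(x)\subset K$. If $\nabla f(y)$ exists, take a $C^1$ curve that leaves $x$ with unit speed and stays at $y$ from time $\delta$ on. Make it admissible by (8). Letting $\delta\to0$ shows that $\nabla f(y)\in D_\alpha f(x)$. So $D_\alpha f(x)=K$ for all $x$, and $p''_{xq}=0$ at each $q$ where the support function of $K$ is differentiable.

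(b) For $g=\pm1$, let $p_g$ be the supremum defining $p$, restricted to curves with initial velocity $g$. Prefix such a curve with a unit speed segment of length $d<\alpha$, and cut it off at time $\alpha$. This gives
$$p_g(x-dg,q)\ge p_g(x,q)-2L|q|d/\alpha .$$
Thus $p_g(x,q)-2L|q|gx/\alpha$ is monotone in $x$. Hence $p(\cdot,\pm1)=\max_gp_g(\cdot,\pm1)$ has locally bounded variation and is differentiable a.e. It remains to note that $v(x,q)=\pm p(x,\pm1)$ for $\pm q>0$.

(c) Here $p$ is the supremum of the functions
$$(x,q)\mapsto\frac1\alpha\int_0^\alpha\langle\nabla f(x+r(\tau)),q\rangle\,d\tau,\qquad r\in\eta(0).$$
On any ball in $\mathbb R^{2n}$ their gradients have a common Lipschitz constant $\Lambda$. So $u=p+\frac\Lambda2(\|x\|^2+\|q\|^2)$ is convex there. For a.e. $q$, the vector $v(x',q)$ exists for a.e. $x'$. Whenever it exists, the $q$-component of every subgradient of $u$ at $(x',q)$ is $v(x',q)+\Lambda q$. Now (9) gives the claim. $\square$

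For general Lipschitz functions and $c>1$, assertion (A) has the following substitute.

**Theorem 4.2.** *Let $c>1$ and let $f$ be Lipschitz. For every $x$ and a.e. $q$,*
$$v(x',q)-v(x,q)=O(\|x'-x\|^{1/2})$$
*as $x'\to x$ through the points where $v(x',q)$ exists. The exponent cannot be increased.*

**Proof.** Let $L$ be a Lipschitz constant of $f$. Let $d=\|x'-x\|>0$ be small, and put $\delta=d/(\sqrt c-1)$. Fix $\sigma\in C^1[0,1]$ with $\sigma(0)=0$, $\sigma(1)=1$, $\sigma'(0)=\sigma'(1)=0$ and $|\sigma'|<\sqrt c$. Given $r\in\eta(x)$ with initial velocity $g$, consider the arc
$$x'+\tau g+\sigma(\tau/\delta)(x-x'-\delta g),\qquad0\le\tau\le\delta .$$
It joins $x'$ to $x$. Its velocity equals $g$ at both ends and always differs from $g$ by less than $c$. Perturb it slightly as in (8), and continue with $r(\tau-\delta)$. We obtain a curve in $\eta(x')$ whose average gradient differs from that of $r$ by at most $2L\delta/\alpha$. By symmetry, $|p(x',q)-p(x,q)|\le2L\delta\|q\|/\alpha$ for all $q$.

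Now let $q$ be a point at which (9) holds for the convex function $p(x,\cdot)$. For all vectors $k$ with $\|k\|=\sqrt d$,
$$\begin{aligned}\langle v(x',q),k\rangle&\le p(x',q+k)-p(x',q)\\&\le p(x,q+k)-p(x,q)+O(d)\le\langle v(x,q),k\rangle+O(d).\end{aligned}$$
Taking $k$ in the direction of $v(x',q)-v(x,q)$ proves the estimate. By (1), no larger exponent is possible. $\square$
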